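\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Which Hurst Parameters Can Mini-Batch Sampling Produce?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noise of stochastic gradient descent has been modeled as fractional Gaussian noise (FGN) with Hurst parameter $H<1/2$. This noise comes from choosing $n$ out of $N$ examples, and it is not clear that any rule for choosing them can produce it. We study the question at fixed weights. For all $N\ge 750n$, we prove that a stationary sequence of batches whose sampling noise has exactly the FGN autocorrelation exists if and only if
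\[
H\ \ge\ \frac12+\frac12\log_2\frac{N-2n}{N-n}.
\]
Necessity is elementary and holds whenever $N>2n$. For CIFAR10 with batch size 64, it excludes every $H<0.499$. Sufficiency is the main result: we construct an ergodic sampler that matches every lag, including at the threshold. With i.i.d.\ per-example gradients and a fixed ratio $n/N\le1/750$, the same inequality decides whether the noise can converge to FGN itself as the batch grows. Some restriction on the ratio is needed, since sufficiency fails at $n/N=0.33$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{river} can deliver any volume of water, but particles come in whole numbers. In 1961, while studying the many-body problem, Yamada \cite{yamada} observed that this simple fact restricts how particle counts can fluctuate. A covariance that is admissible for a Gaussian field may belong to no system of particles. Training examples also come in whole numbers, so a model of the randomness in deep learning should be put to the same test.

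Consider minimizing $f(w)=\frac1N\sum_i f_i(w)$ by stochastic gradient descent (SGD). At step $t$, a batch $S_t$ of $n$ distinct examples is selected, and
\begin{equation}
w_{t+1}=w_t-\eta\nabla f(w_t)-\eta\nu_t,\qquad
\nu_t=G(w_t)\zeta_t,\qquad
\zeta_t=\frac{\one_{S_t}}{n}-\frac{\one}{N}.
\label{eq:sgd}
\end{equation}
The columns of $G(w)$ are the gradients $\nabla f_i(w)$. The vector $\nu_t$ is the stochastic gradient noise (SGN), and $\zeta_t$ is the sampling noise \cite{wu}.

Tan, Zhang, and Liu \cite{tan} started from this factorization and proposed that SGN is fractional Gaussian noise (FGN), the increment sequence of fractional Brownian motion (FBM) \cite{mvn}. From rescaled-range estimates they inferred short-range memory, meaning a Hurst parameter $H<1/2$. Orvieto et al.\ \cite{orvieto} and Lucchi et al.\ \cite{lucchi} later studied gradient descent with artificially injected anticorrelated or fractional noise. Chandak et al.\ \cite{chandak} gave finite-time bounds under long-range dependent noise. In these works the temporal law of the noise is an input to the analysis.

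K\"uhn and Rosenow \cite{kuhn} derived a temporal law from an actual sampler. At fixed weights, random reshuffling with an integer number $m=N/n$ of batches per epoch has autocorrelation $-(m-k)_+/(m(m-1))$ at lag $k\ge1$. This is negative, but it vanishes after one epoch, whereas FGN has a power-law tail. We ask the inverse question: \emph{if every way of drawing batches is allowed, which Hurst parameters can occur?}

\subsection{Issues}
The first issue is that each example is either in a batch or out of it. Its indicator is a point process on $\Z$ of density $p=n/N$, and prescribing its autocorrelation $\rho$ is a realizability problem. For nonpositive $\rho$, the sufficient condition of Ambartzumian and Sukiasian \cite{as}, in the lattice form of Kuna, Lebowitz, and Speer \cite[Theorem 3.2]{kls}, requires
\[
p+(1-p)\sum_{k\ne0}|\rho(k)|\le 1/e.
\]
For FGN with any $H<1/2$, the left side equals $1$, the largest value allowed by positive definiteness. This is the hyperuniform case, for which prescribed correlations have been explored numerically \cite{zt}. Walks with steps $\pm1$ that lead to FBM in a limit are known \cite{enriquez,hs}, but they do not address exact correlations at a small density $p$.

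The second issue is the fixed batch size. It is not enough to realize the indicator of one example, because the $N$ indicators must add up to $n$ at every step. We know of no earlier result that gives the attainable range of $H$ under this constraint.

\subsection{Contributions}
For $0<p<1/2$, put
\begin{equation}
H_*(p)=\frac12+\frac12\log_2\frac{1-2p}{1-p}=\frac12-\frac{p}{2\ln2}+O(p^2).
\label{eq:threshold}
\end{equation}
Our results are as follows.
\begin{enumerate}
\item No stationary sampler has the FGN autocorrelation with $H<H_*(p)$. A similar bound holds for the noise summed over windows shorter than half an epoch (Theorem \ref{thm:lower}).
\item If $p\le1/750$, every $H\in[H_*(p),1)$ is attained exactly by an ergodic sampler. No divisibility condition on $n$ and $N$ is needed (Theorem \ref{thm:main}).
\item For a fixed ratio $p\le1/750$ and i.i.d.\ per-example gradients of finite variance, normalized SGN can converge to FGN if and only if $H\ge H_*(p)$ (Theorem \ref{thm:gauss}).
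\end{enumerate}
All statements about SGN are made at fixed weights, as in \cite[Theorem 4.1]{kuhn}, or for losses whose noise does not depend on the weights.

Section II fixes the notation, and Section III states the results. Section IV works out examples, and Section V lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries}
We label the examples by $\Z_N=\{0,\dots,N-1\}$. A \emph{batch} is a subset of size $n\le N/2$. We write
\[
p=\frac nN,\qquad m=\frac Nn,\qquad \kappa=\frac1{m-1},\qquad
v(S)=\frac{\one_S-p\one}{\sqrt{n(1-p)}}.
\]
The unit vector $v(S_t)$ is a constant multiple of $\zeta_t$. For any two batches,
\begin{equation}
\ip{v(S)}{v(T)}=\frac{|S\cap T|}{n(1-p)}-\kappa\ \ge\ -\kappa .
\label{eq:overlap}
\end{equation}
The \emph{correlation} of two random vectors will mean their expected inner product.

\begin{definition}
A \emph{sampler} is a stationary sequence of batches $(S_t)_{t\in\Z}$ with $\E\zeta_t=0$. It has \emph{autocorrelation} $\rho$ if $\E[\zeta_0\zeta_k^T]=\rho(k)\,\E[\zeta_0\zeta_0^T]$ for all $k$. It is \emph{symmetric} if its law is invariant under relabeling the examples.
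\end{definition}

\emph{\textbf{Symmetry.}} Suppose that the law of $(S,T)$ is invariant under relabeling. Then $\E[v(S)v(T)^T]$ commutes with all permutation matrices and annihilates $\one$. Hence
\begin{equation}
\E[v(S)v(T)^T]=\frac{\E\ip{v(S)}{v(T)}}{N-1}\Big(\mathrm I-\frac1N\one\one^T\Big).
\label{eq:schur}
\end{equation}
Every symmetric sampler therefore has an autocorrelation, namely $\rho(k)=\E\ip{v(S_0)}{v(S_k)}$.

\emph{\textbf{Fractional correlations.}} FGN with parameter $H\in(0,1)$ has autocorrelation
\[
\rho_H(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big).
\]
For $H<1/2$ and $k\ge1$, put $\delta=1-2H$ and $h(k)=-\rho_H(k)$. Taylor's formula and telescoping give
\begin{gather}
h(k)=\frac{\delta(1-\delta)}2\int_0^\infty(1-|x-k|)_+\,x^{-1-\delta}\,dx,\label{eq:hint}\\
2\sum_{k\ge L}h(k)=L^{1-\delta}-(L-1)^{1-\delta}\ge(1-\delta)L^{-\delta}.\label{eq:tail}
\end{gather}
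In particular, $2\sum_{k\ge1}h(k)=1$. For $j\ge2$, let $\mu(j)=h(j-1)-2h(j)+h(j+1)$. The mean value theorem for fourth differences and summation by parts give
\begin{equation}
\mu(j)=\tfrac12\delta(1-\delta^2)(2+\delta)\,\xi_j^{-3-\delta}>0,\qquad
h(k)=\sum_{j\ge2}\mu(j)(j-k)_+,
\label{eq:triangles}
\end{equation}
where $\xi_j\in(j-2,j+2)$. Thus $h$ is a positive mixture of triangles.

\emph{\textbf{Concatenation.}} Lay i.i.d.\ blocks of finite mean length end to end, with the origin uniform in a length-biased block. The result is stationary and ergodic, being a tower over a Bernoulli shift. This remains true if part of each block is filled in afterwards, using that block, the next one, and independent randomness. Suppose that the correlations of pairs of positions are charged to nearby blocks by a shift-invariant rule. By the ergodic theorem, $\rho(k)$ is the mean charge of a block at lag $k$ divided by the mean length of a block.

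\section{Methodology}
\subsection{Lower Bound Analysis}
Let $V(L)=\E\|v(S_1)+\dots+v(S_L)\|^2$. Under the autocorrelation $\rho_H$, we have $V(L)=L^{2H}$. For any sampler, $\log_4(V(2L)/V(L))$ is therefore a natural Hurst exponent at scale $L$. The following bound is in the spirit of \cite{yamada}.

\begin{theorem}\label{thm:lower}
For every sampler and every integer $L\ge1$ with $Lp<1/2$,
\[
\log_4\frac{V(2L)}{V(L)}\ge H_*(Lp).
\]
In particular, if $p<1/2$ and the sampler has autocorrelation $\rho_H$, then $H\ge H_*(p)$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:overlap},
\[
V(L)\ge L-L(L-1)\kappa=\frac{L(1-Lp)}{1-p},\qquad V(2L)\ge2V(L)-2L^2\kappa.
\]
Hence $V(2L)/V(L)\ge2-2Lp/(1-Lp)=4^{H_*(Lp)}$.
\end{IEEEproof}

\begin{remark}\label{rem:sgn}
At fixed weights, the bound applies to SGN itself in two situations. If the sampler is symmetric, then by \eqref{eq:schur} every nonconstant coordinate of $\nu_t$ has autocorrelation $\rho$, whatever the data. If the $N$ gradients are affinely independent, then $\zeta_t$ is a linear function of $\nu_t$. In that case $\E[\nu_0\nu_k^T]=\rho_H(k)\E[\nu_0\nu_0^T]$ forces $H\ge H_*(p)$, even for a sampler designed with knowledge of the gradients.
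\end{remark}

\subsection{Realizability Analysis}
The inequality $H\ge H_*(p)$ says only that $\rho_H(1)\ge-\kappa$. Our main result is that, for small $p$, the infinitely many other lags impose no further restriction.

\begin{theorem}\label{thm:main}
Let $N\ge750n$ and $H\in(0,1)$. A sampler with autocorrelation $\rho_H$ exists if and only if $H\ge H_*(n/N)$. When it exists, it can be chosen symmetric and ergodic.
\end{theorem}

At the threshold, two constraints are tight at once. Consecutive batches must be disjoint almost surely, and the correlations over all $k\in\Z$ must sum to zero. We meet both with three lemmas, in which $m\ge750$ is assumed.

The first lemma realizes any correlation of small total mass on a cycle. A \emph{word} of odd length $\ell$ is a family of batches $W=(W_i)_{i\in\Z_\ell}$. Its profile is
\[
\phi_W(k)=\frac1\ell\sum_{i\in\Z_\ell}\ip{v(W_i)}{v(W_{i+k})},\qquad 1\le k\le\frac{\ell-1}2 .
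\]

\begin{lemma}\label{lem:word}
Let $\ell>1$ and $\ell\equiv1\pmod6$. If $u(k)\ge-\kappa$ for all $k$ and $\sum_k|u(k)|\le0.045$, then there is a random word with $\E\phi_W=u$. Its law can be chosen to depend continuously on $u$.
\end{lemma}

The second lemma makes shifted copies of a word cancel, at a rate that does not depend on $N$. Let $1=R_0<R_1<\dots<R_J$ be integers, each dividing the next, with $N\mid R_J$. Distinct indices $r,r'\in\{0,\dots,R_J-1\}$ \emph{meet at level} $j$ if $j$ is the least index with $\lfloor r/R_j\rfloor=\lfloor r'/R_j\rfloor$.

\begin{lemma}\label{lem:shift}
There are random shifts $a_0,\dots,a_{R_J-1}\in\Z_N$, among which each element of $\Z_N$ occurs equally often, with the following property. Let $x\in\mathbb R^N$ be a random vector independent of the shifts. Suppose that its entries are monotone, sum to zero, and satisfy $N(\max x-\min x)^2\le B$. Put $x_r(y)=x(y+a_r)$. If $r$ and $r'$ meet at level $j$, then
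\[
\E\ip{x_r}{x_{r'}}=\frac{\tau_j-\tau_{j-1}}{R_j-R_{j-1}},
\]
where $\tau_0=\E\|x\|^2$ and $0\le\tau_j\le B/R_j$.
\end{lemma}

The third lemma joins two words without an overlap. Let $s=\lceil m\rceil$. For a set $D$ of $sn-N<n$ examples, put
\[
e(D)=\frac{\one_D-(|D|/N)\one}{\sqrt{n(1-p)}},\qquad\text{so that }\|e(D)\|\le1 .
\]

\begin{lemma}\label{lem:spacer}
Given such a set $D$ and batches $S,T$, there is a random sequence of batches $U_1,\dots,U_s$, called a \emph{spacer}, whose law is equivariant under relabeling and for which:
\begin{enumerate}
\item consecutive terms of $S,U_1,\dots,U_s,T$ are disjoint;
\item examples in $D$ are used twice and all others once, so $\sum_iv(U_i)=e(D)$;
\item $\E v(U_i)=\alpha_iv(S)+\alpha_i'v(T)+\alpha_i''e(D)$, where the sequences $\alpha,\alpha',\alpha''$ depend only on $n$ and $N$, have sums $0,0,1$, and have absolute sums at most $2$.
\end{enumerate}
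\end{lemma}

The lemmas are proved in Appendices A and B. We outline the proof of Theorem \ref{thm:main} here and give it in full in Appendix C.

\begin{IEEEproof}[Sketch of Proof]
For $H\ge1/2$, it is enough to hold each batch for a random time. For $H<1/2$, take a word of length $\ell$ and write down shifted, randomly rotated copies of it, separated by spacers. Every $\ell^2$ copies nearly cancel. The rotations spread this cancellation evenly, which produces a negative triangle of width about $\ell^3$ in the autocorrelation. By \eqref{eq:triangles}, mixing over $\ell$ accounts for most of $\rho_H$. The remainder has small total mass, so Lemma \ref{lem:word} lets us put it into the words. Changing the words changes the remainder, and a fixed point makes the match exact.
\end{IEEEproof}

\begin{remark}
If $f_i(w)=\frac12w^TAw+\ip{g_i}{w}$, the noise in \eqref{eq:sgd} does not depend on $w$, and the iterates are affine in it. From a deterministic start, SGD with the sampler of Theorem \ref{thm:main} then has exactly the means and covariances of the Euler scheme for a fractional Ornstein--Uhlenbeck equation, the local model of \cite{tan}.
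\end{remark}

\subsection{Gaussian Limit Analysis}
For fixed $n$ and $N$, the sampling noise takes finitely many values, so it can be Gaussian only in a limit.

\begin{theorem}\label{thm:gauss}
Fix $p=n_0/N_0\le1/750$, and let $(n,N)=(bn_0,bN_0)$ with $b\to\infty$. At fixed weights, let the per-example gradients be i.i.d.\ with finite covariance $\Sigma\ne0$. Consider samplers independent of the gradients. They can be chosen so that $\sqrt{n/(1-p)}\,\nu_t$ converges in finite-dimensional distributions to the centered Gaussian sequence with covariance $\rho_H(k)\Sigma$ if and only if $H\ge H_*(p)$.
\end{theorem}
\begin{IEEEproof}
The normalized noise is $X_t=Gv(S_t)$. It is centered, and $\E[X_0X_k^T]=\E\ip{v(S_0)}{v(S_k)}\,\Sigma$.

If $H\ge H_*(p)$, split the examples into $b$ parts of size $N_0$ and run independent samplers from Theorem \ref{thm:main} on them. Then $X$ is $b^{-1/2}$ times a sum of $b$ i.i.d.\ centered sequences with covariance $\rho_H(k)\Sigma$. The central limit theorem applies.

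Conversely, choose $z$ with $z^T\Sigma z=1$. By \eqref{eq:overlap}, $\E\ip{z}{X_1-X_0}^2\le2+2\kappa$ for every sampler. Fatou's lemma gives $2-2\rho_H(1)\le2+2\kappa$, which is $H\ge H_*(p)$.
\end{IEEEproof}

\section{Examples}
\subsection{Small Batches Leave Little Room Below One Half}
The default CIFAR10 setting of \cite{tan} has $N=50000$ and $n=64$, so $m=781.25$. By Theorem \ref{thm:main}, the attainable Hurst parameters form exactly the interval $[H_*,1)$ with $H_*\approx0.49907$. For $n=512$, Theorem \ref{thm:lower} still gives $H>0.492$.

Ignoring the first few lags does not remove the obstruction. By Theorem \ref{thm:lower}, an exponent of $0.3$ at scale $L$ requires $Lp>0.19$, about a fifth of an epoch. In the situations of Remark \ref{rem:sgn}, an estimate well below $1/2$ at these batch sizes therefore cannot be the parameter of an FGN law for the per-step noise.

\subsection{The Threshold Can Fail for Large Batches}
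Let $p=0.33$ and $H=H_*(p)$, so that $4^H=68/67$. Under the autocorrelation $\rho_H$, the number of uses of one example in 50 steps would have mean $16.5$ and variance
\[
p(1-p)\,50^{2H}<0.2211\,(68/67)^6<1/4 .
\]
An integer-valued variable with mean $16.5$ has variance at least $1/4$, which is Yamada's condition \cite{yamada}. Thus Theorem \ref{thm:main} does not extend to all $p<1/2$.

\subsection{Half Batches Realize Every Hurst Parameter}
Let $N=2n$ and $H<1/2$. A block of type $k$ consists of $k$ independent uniform batches, followed by their complements in the same order. Its only correlated pairs are $k$ pairs at lag $k$, each with correlation $-1$. Choose type $k$ with probability proportional to $h(k)/k$. Since $2\sum_kh(k)=1$, concatenation gives the autocorrelation $\rho_H$. The case $H\ge1/2$ is Step 1 of Appendix C, which works for every batch size.

\section{Conclusion and Future Work}
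When an epoch has at least 750 steps, mini-batch sampling can reproduce the FGN autocorrelation exactly when $H\ge H_*(n/N)$. The constant 750 is not optimized, and the exact range for $2<N/n<750$ remains open. Our sampler comes from a fixed point argument, and we give no efficient algorithm for it. We also do not claim that its partial sums converge to FBM for fixed $n$ and $N$. It would be interesting to obtain this together with the exact autocorrelation, and to treat gradients that change along the trajectory.

\appendices
\section{}
\begin{IEEEproof}[Proof of Lemma \ref{lem:word}]
\emph{Step 1: a decay estimate.} Take a finite graph of maximum degree at most $\Delta<m/2$. Assign batches $W_x$ to its vertices uniformly at random, subject to adjacent batches being disjoint. Such assignments exist by greedy selection. With $\theta=\Delta/(m-\Delta)$, we claim that for each vertex $x$ and each $j\ge1$,
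\begin{equation}
\sum_{y:\ \mathrm{dist}(x,y)\ge j}\big|\E\ip{v(W_x)}{v(W_y)}\big|\le\frac{\theta^j}{1-\theta}.
\label{eq:kempe}
\end{equation}
We adapt the Kempe chain argument for antiferromagnetic Potts models \cite{wsk}. Fix examples $a\ne b$, and let $\chi_x=\one_{W_x}(a)-\one_{W_x}(b)$. By \eqref{eq:schur},
\[
\E[\chi_x\chi_y]=\E\ip{v(W_x)}{v(W_y)}\ \mathbb P(\chi_x\ne0).
\]
Consider a connected component of $\{\chi\ne0\}$. A neighboring vertex outside it cannot contain both $a$ and $b$, so it contains neither. Exchanging $a$ and $b$ on the component of $y$ is therefore a measure-preserving involution. It reverses $\chi_x\chi_y$ unless $x$ and $y$ lie in one component. So $|\E[\chi_x\chi_y]|$ is at most the probability that they do.

Along a path in a component, the signs alternate. Given all other batches, a vertex contains a specified example with probability at most $n/(N-\Delta n)=1/(m-\Delta)$. A given self-avoiding path of length $i$ from $x$ thus lies in $\{\chi\ne0\}$ with probability at most $\mathbb P(\chi_x\ne0)(m-\Delta)^{-i}$. There are at most $\Delta^i$ such paths. Summing over $i\ge j$ proves \eqref{eq:kempe}.

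\emph{Step 2: separation.} Let $\mathcal P$ be the convex hull of the finitely many profiles $\phi_W$. To prove $u\in\mathcal P$, it suffices to find, for each real function $g$ on the lags, a random word with $\ip g{\E\phi_W}\ge\ip gu$.

Let $q=\lfloor m/18\rfloor$, and let $g_{(q)}$ be the $q$th smallest value of $g$, or $+\infty$ if there are fewer than $q$ lags. Put
\[
M=\max\{0,\ \max g,\ -g_{(q)}\},\qquad I=\{k:g(k)<-M\},\qquad A=\kappa\sum_{k\in I}(-g(k)-M).
\]
Then $|I|<q$, and $|g|\le M$ outside $I$. On $I$, write $gu=(g+M)u-Mu$ and use $u\ge-\kappa$. This gives
\begin{equation}
\ip gu\le A+0.045M.
\label{eq:dual}
\end{equation}
We reach the right side of \eqref{eq:dual} in each of three cases.

If $M=0$, use the random assignment of Step 1 on the graph on $\Z_\ell$ that joins all pairs with lag in $I$. These pairs have correlation $-\kappa$, so $\ip g{\E\phi_W}=A$.

If $M=-g_{(q)}$, join instead the pairs whose lag is among the $q$ with the smallest values of $g$. The degree is $2q\le m/9$, so $\theta\le1/8$. By \eqref{eq:kempe} with $j=2$, the sum of $|\E\phi_W(k)|$ over the other lags is at most $1/112$. Hence
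\[
\ip g{\E\phi_W}\ge A+M\Big(q\kappa-\frac1{112}\Big)\ge A+M\Big(\frac1{18}-\frac1{750}-\frac1{112}\Big)\ge A+0.045M .
\]

Finally, suppose that $M=g(k^*)>0$. The pairs at lag $k^*$ form disjoint cycles whose length divides $\ell$, and is therefore odd and at least 5. They contain a matching with at least $2\ell/5$ pairs. Contract this matching in the graph with lag set $I$. No loop arises, since $k^*\notin I$. Apply Step 1 with $\Delta=4|I|$, and give matched positions the same batch.

Put $\beta=|I|/m\le1/18$. Each vertex represents at most two positions. By \eqref{eq:kempe} with $j=1$, the absolute correlations of all unordered pairs outside the matching therefore sum to at most $4\beta\ell/(1-8\beta)$. The pairs with lag in $I$ contribute $A+M\kappa|I|\ge A+M\beta$ to $\ip g{\E\phi_W}$. Thus
\[
\ip g{\E\phi_W}\ge A+M\Big(\beta+\frac25-\frac{4\beta}{1-8\beta}\Big)\ge A+\frac M{18},
\]
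because the bracket decreases in $\beta$. This proves $u\in\mathcal P$.

For continuity, triangulate $\mathcal P$ using its vertices, choose one word for each vertex, and use barycentric coordinates as probabilities.
\end{IEEEproof}

\section{}
\begin{IEEEproof}[Proof of Lemma \ref{lem:shift}]
We combine the argument behind Koksma's inequality \cite{kn} with a nested random ordering, as in scrambled quadrature \cite{owen}.

Let $\Gamma_j$ be the subgroup of order $R_j$ in $\Z_{R_J}$. Within each coset of $\Gamma_j$, order the cosets of $\Gamma_{j-1}$ uniformly at random, with all choices independent. This gives an ordering $z_0,\dots,z_{R_J-1}$ of $\Z_{R_J}$ in which every coset is listed consecutively. Set $a_r=\lfloor Nz_r/R_J\rfloor$. Each shift occurs $R_J/N$ times.

The function $\psi(t)=x(\lfloor Nt\rfloor)$ is monotone on $[0,1)$ and has integral zero. Moreover, $x_r(y)=\psi(y/N+z_r/R_J\bmod1)$. As $z_r$ runs over a coset of $\Gamma_j$, the argument visits each interval $[i/R_j,(i+1)/R_j)$ once. Comparing each value with the mean of $\psi$ on its interval gives
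\[
\Big|\sum_{r<R_j}x_r(y)\Big|\le\max x-\min x .
\]
Hence $\tau_j:=R_j^{-1}\E\|\sum_{r<R_j}x_r\|^2\le B/R_j$. By the symmetry of the ordering, $\E\ip{x_r}{x_{r'}}$ is a number $\gamma_j$ that depends only on the meeting level. Expanding the square yields $\tau_j=\tau_{j-1}+(R_j-R_{j-1})\gamma_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:spacer}]
Define five rows of an $s\times N$ matrix $P$ by
\[
P_1=\kappa\one_{S^c},\qquad P_s=\kappa\one_{T^c},\qquad
P_2=P_4=\frac n{N-|D|}\one_{D^c},\qquad
P_3=\one_D+\frac{n-|D|}{N-|D|}\one_{D^c}.
\]
Let the other $s-5$ rows share $\one+\one_D-P_1-P_2-P_3-P_4-P_s$ equally. Since $5\kappa\le1$, all entries lie in $[0,1]$. The row sums equal $n$, and the column sums are $\one+\one_D$.

The polytope of matrices with entries in $[0,1]$ and prescribed integer margins has integer vertices \cite{schrijver}. So $P$ is the mean of a random zero-one matrix with the same margins. Let its rows be the indicators of $U_1,\dots,U_s$. Averaging over relabelings makes the law equivariant.

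Property 2 follows from the column sums. Entries of $P$ equal to $0$ or $1$ are preserved almost surely. Hence $U_1$ avoids $S$, and $U_s$ avoids $T$. An example that is used twice lies in $U_3$ and in neither $U_2$ nor $U_4$. This proves property 1.

Property 3 is read off from $P$. We have $\alpha_1=\alpha'_s=-\kappa$, and each is compensated by a total of $\kappa$ on the $s-5$ remaining rows. The sequence $\alpha''$ has sum $1$, and its only negative terms are $\alpha''_2=\alpha''_4\ge-\kappa$.
\end{IEEEproof}

\section{}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Necessity is Theorem \ref{thm:lower}. We prove sufficiency.

\emph{Step 1: the case $H\ge1/2$.} We use P\'olya's decomposition into triangles \cite{polya}. For $j\ge1$, put $\pi_j=\rho_H(j-1)-2\rho_H(j)+\rho_H(j+1)$. For $j\ge2$, this is nonnegative because $x^{2H}$ has a nonnegative fourth derivative. Also, $\pi_1=\frac12(3^{2H}-4\cdot2^{2H}+7)$ decreases on $[1/2,1]$ and vanishes at $H=1$. Since $\rho_H(k)\to0$, we have $\rho_H(k)=\sum_j\pi_j(j-k)_+$ for $k\ge0$. Concatenate blocks that repeat one uniform batch $j$ times, with probability proportional to $\pi_j$. The resulting sampler has autocorrelation $\rho_H$.

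\emph{Step 2: scales.} From now on, $H_*(p)\le H<1/2$. Then $h(1)=1-2^{-\delta}\le\kappa$, and $m\ge750$ gives
\begin{equation}
\frac1m<\kappa\le\frac1{749},\qquad
\delta\le\frac1{(m-2)\ln2}\le\frac{1.447}m<0.00193,\qquad
(101m)^{3\delta}\le1.068 .
\label{eq:const}
\end{equation}
For a sequence $g$, write $\|g\|_*=\sum_{k\ge2}k^{3\delta}|g(k)|$.

A \emph{type} is an integer $\ell\ge100s$ with $\ell\equiv1\pmod6$. Sums over $\ell$ run over the types, and $\ell_0$ is the least one. Put $L_\ell=\ell^2(\ell+s)$. Then
\[
L_\ell\ge\ell^3+2,\qquad L_{\ell+6}-L_\ell\le18.2\,\ell^2,\qquad L_{\ell+6}\le1.0103\,\ell^3 .
\]
For each $k\ge1$, the least type $\ell\ge100k$ satisfies $L_\ell\le(101mk)^3$. Comparison with an integral gives
\begin{equation}
\sum_\ell\ell^{-2+12\delta}\le\frac{(99m)^{-1+12\delta}}{6(1-12\delta)}\le0.0023\,\kappa .
\label{eq:sum}
\end{equation}

We round the widths of the triangles in \eqref{eq:triangles} down to the values $L_\ell$. Let
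\begin{equation}
b_\ell=\sum_{L_\ell\le j<L_{\ell+6}}\mu(j)\le18.3\,\delta\,\ell^{-7-3\delta},
\qquad h_0(k)=\sum_{j<L_{\ell_0}}\mu(j)(j-k)_+,
\label{eq:b}
\end{equation}
and define $h_1$ by
\begin{equation}
h(k)=\sum_\ell b_\ell(L_\ell-k)_++h_0(k)+h_1(k).
\label{eq:split}
\end{equation}
Rounding changes a triangle of type $\ell$ by at most $18.2\ell^2$, and only at lags below $L_{\ell+6}$. Therefore
\begin{equation}
\|h_1\|_*\le344\,\delta\sum_\ell\ell^{-2+6\delta}\le0.002\,\kappa .
\label{eq:h1}
\end{equation}
We have $0\le h_0\le h$, and $h_0(k)=0$ for $k\ge L_{\ell_0}$. For $k\ge2$, the integrand in \eqref{eq:hint} is supported where $k\le2x$. Hence
\begin{equation}
\|h_0\|_*\le\frac{\delta(1-\delta)2^{3\delta}}2\int_1^{L_{\ell_0}}x^{2\delta-1}dx\le\frac{1.003}4(1.068^2-1)\le0.0353 .
\label{eq:h0}
\end{equation}
Formula \eqref{eq:hint} also gives $h(2)\le\frac\delta2\ln\frac{27}{16}$ and $h(k)\le\frac{\delta}{2(k-1)}$ for $k\ge3$. So
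\begin{equation}
k^{3\delta}h_0(k)\le0.4\,\kappa\qquad(k\ge2).
\label{eq:h0point}
\end{equation}

\emph{Step 3: the blocks.} The construction depends on a sequence $u$ in
\[
\mathcal K=\Big\{u:\ \sum_{k\ge1}|u(k)|\le0.0449,\quad |u(1)|\le\kappa,\quad |u(k)|\le0.8\kappa\ \text{ for }k\ge2\Big\}.
\]
This set is convex, and it is compact in the product topology. For each type, put
\[
\sigma_\ell=1+2\sum_{k\le\ell/100}u(k),\qquad c_\ell=\frac{\sigma_\ell}{\ell^3-3},\qquad
u_\ell(k)=u(k)\one\{k\le\ell/100\}-c_\ell\one\{k\ge2\},
\]
where $1\le k\le(\ell-1)/2$. Then $0.91\le\sigma_\ell\le1.09$ and $c_\ell\le2\ell^{-3}$, so Lemma \ref{lem:word} applies to $u_\ell$. Draw a word $W$ from that lemma. Relabel the examples so that the entries of $x=\sum_iv(W_i)$ are monotone. This does not change the profile.

Let $R_1=\ell^2$, and let $R_{j+1}=R_j^2$ as long as $R_j<N$. At the first $j\ge1$ with $R_j\ge N$, set $J=j+1$ and $R_J=NR_j$. Thus $R_j\le R_{j-1}^2$ for all $j\ge2$. Draw the shifts $a_r$ of Lemma \ref{lem:shift}, two uniform permutations $\Pi,\Pi'$ of the examples, and uniform rotations $o_r\in\Z_\ell$, all independently.

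A block of type $\ell$ consists of $R_J$ \emph{units}. Unit $r$ is the \emph{row}
\[
\big(\Pi(W_{i+o_r}-a_r)\big)_{i=1,\dots,\ell},
\]
followed by a spacer with the set $D_r=\Pi'(D-a_r)$, where $D=\{0,\dots,sn-N-1\}$. After the blocks are concatenated, the spacers are filled in by Lemma \ref{lem:spacer}, conditionally independently, with $S$ and $T$ the adjacent row batches. We divide each block into consecutive \emph{groups} of $\ell^2$ units. A group has length $L_\ell$.

Call the vectors $v(\cdot)$ at row positions and the vectors $e(D_r)$ the \emph{anchors} of the block. They have mean zero. Anchors of the two kinds are uncorrelated, since $\Pi$ and $\Pi'$ are independent. Two positions of one row at lag $k$ have correlation $u_\ell(\min\{k,\ell-k\})$. Because the rotations are independent, positions in distinct rows $r,r'$ have correlation $\ell^{-2}\E\ip{x_r}{x_{r'}}$.

Put $m'=m/(1-p)\le1.002m$. Lemma \ref{lem:shift} applies to $x$ with $B=m'\ell^2$, and to $e(D)$ with $B=m'$. For $x$,
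\[
\tau_0=\ell\big(\sigma_\ell-(\ell-3)c_\ell\big)=\ell^2(\ell^2-1)c_\ell,\qquad 0\le\tau_1\le m'.
\]
So positions in distinct rows of one group have correlation
\begin{equation}
-c_\ell+\frac{\tau_1}{\ell^2(\ell^2-1)} .
\label{eq:cross}
\end{equation}
Using $|\tau_j-\tau_{j-1}|\le\max\{\tau_j,\tau_{j-1}\}$, we also obtain two bounds for any fixed anchor:
\begin{itemize}
\item its absolute correlations with all anchors of its group, itself included, sum to at most $\epsilon_1=2.2$;
\item its absolute correlations with the anchors of units that meet its own at level $j\ge2$ sum to at most $\epsilon_j=m'\ell/R_{j-1}$.
\end{itemize}

\emph{Step 4: the charge of a block.} Condition on the sequence of types. By Lemma \ref{lem:spacer}, the conditional mean of $v(S_t)$ given all anchors is a deterministic linear combination of anchors. Let $\bar v_t^{\mathcal B}$ be the part that comes from block $\mathcal B$. If $t\ne t'$ are not in the same spacer, independence of the blocks gives
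\[
\E\ip{v(S_t)}{v(S_{t'})}=\sum_{\mathcal B}\E\ip{\bar v_t^{\mathcal B}}{\bar v_{t'}^{\mathcal B}} .
\]
Charge each term to its block. Charge a pair within one spacer to the block that contains it. The first batch of the next block is uniform and independent of the present anchors, so the charges of a block depend only on its own type. Let $Q_\ell(k)$ be the total charge of unordered pairs at lag $k$, divided by the number of units.

We first record a sum rule. Add up the charges of a block over ordered pairs, and add $1$ for each of its positions. The terms within spacer $r$ give $\|e(D_r)\|^2$. The vectors $\bar v_t^{\mathcal B}$ sum to $e(D_r)$ over that spacer, and to zero over the spacer preceding the block. The total is therefore the expected squared norm of the sum of all anchors. That sum vanishes, because every shift occurs equally often. Hence
\begin{equation}
\ell+s+2\sum_{k\ge1}Q_\ell(k)=0 .
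\label{eq:rule}
\end{equation}

Next, define $F_\ell$ by
\begin{equation}
Q_\ell(k)=(\ell-k)u(k)\one\{k\le\ell/100\}-\frac{c_\ell}{\ell^2}(L_\ell-k)_++Y_\ell(k)+F_\ell(k).
\label{eq:Q}
\end{equation}
Here $Y_\ell(\ell-j)=j\,u(j)$ for $1\le j\le\ell/100$, and $Y_\ell=0$ otherwise. This term comes from the pairs that wrap around the cycle. The triangle in \eqref{eq:Q} assigns $-c_\ell$ to every pair in a group. Per unit, the remainder $F_\ell$ consists of the following terms, whose absolute sums we bound.
\begin{enumerate}
\item Pairs within a spacer. Their overlaps total $|D|<n$, so by \eqref{eq:overlap} they contribute at most $\binom s2\kappa+1/(1-p)\le0.51m$.
\item The second term of \eqref{eq:cross}, which contributes $\tau_1/2\le0.51m$.
\item A correction $+c_\ell$ for each pair in a group that involves a spacer position or consists of cyclic neighbors in a row. These contribute at most $(sL_\ell+\ell)c_\ell\le1.11m$.
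\item Pairs of row positions whose units meet at level $j\ge2$. These contribute at most $\ell\epsilon_j/2$.
\item The other charges that involve a spacer. Each unit has three anchors that enter a spacer mean: the two ends of its row and $e(D_r)$. Each enters one spacer, with absolute weight at most $2$. Anchor pairs counted by $\epsilon_j$, $j\ge1$, thus contribute at most $4\epsilon_j$ to spacer--row pairs and $6\epsilon_j$ to spacer--spacer pairs.
\end{enumerate}
The terms that come from a single group total at most $2.13m+22\le2.2m$, at lags at most $2\ell^3$. The terms of level $j\ge2$ total at most $0.51m\ell^2/R_{j-1}$, at lags at most $2\ell R_j\le2\ell R_{j-1}^2$. Since $R_{j-1}$ runs through $\ell^2,\ell^4,\ell^8,\dots$,
\begin{equation}
\|F_\ell\|_*\le2.2m(2\ell^3)^{3\delta}+0.51m\ell^2(2\ell)^{3\delta}\sum_{j=2}^JR_{j-1}^{6\delta-1}\le3m\,\ell^{15\delta}.
\label{eq:F}
\end{equation}

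\emph{Step 5: mixing the types.} Put
\begin{equation}
\lambda_\ell=\frac{b_\ell\ell^2}{c_\ell}\le21\,\delta\,\ell^{-2-3\delta},\qquad Z=\sum_\ell\lambda_\ell(\ell+s)<\infty .
\label{eq:lambda}
\end{equation}
Concatenate i.i.d.\ blocks, choosing type $\ell$ with probability proportional to $\lambda_\ell$ divided by its number of units. This gives a symmetric ergodic sampler with autocorrelation $C(k)/Z$, where $C(k)=\sum_\ell\lambda_\ell Q_\ell(k)$. By \eqref{eq:split} and \eqref{eq:Q},
\begin{equation}
C(k)=-h(k)+\Lambda(k)u(k)+h_0(k)+E(k),
\label{eq:C}
\end{equation}
where
\[
\Lambda(k)=\sum_{\ell\ge100k}\lambda_\ell(\ell-k),\qquad E=h_1+\sum_\ell\lambda_\ell(Y_\ell+F_\ell).
\]
The estimates \eqref{eq:const}, \eqref{eq:sum}, \eqref{eq:F}, and \eqref{eq:lambda} give
\begin{align*}
\sum_\ell\lambda_\ell\|F_\ell\|_*&\le63\,m\delta\cdot0.0023\,\kappa\le0.21\,\kappa,\\
\sum_\ell\lambda_\ell\|Y_\ell\|_*&\le21\,\delta\sum_jj|u(j)|\sum_{\ell\ge100j}\ell^{-2}\le0.21\,\delta\cdot0.0449\le0.014\,\kappa .
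\end{align*}
With \eqref{eq:h1}, this yields
\begin{equation}
\|E\|_*\le\kappa/4 .
\label{eq:E}
\end{equation}

To bound $\Lambda$ from below, note that for $\ell\ge100k$,
\[
\lambda_\ell(\ell-k)\ge\frac{0.99}{1.09}\,\ell^3(\ell^3-3)\,b_\ell\ge0.889\sum_{L_\ell\le j<L_{\ell+6}}j^2\mu(j).
\]
By \eqref{eq:tail} and \eqref{eq:triangles}, $\sum_{j\ge L}j^2\mu(j)\ge2\sum_{i\ge L}h(i)\ge(1-\delta)L^{-\delta}$. Therefore
\begin{equation}
\Lambda(k)\ge0.889(1-\delta)(101mk)^{-3\delta}\ge k^{-3\delta}/1.21 .
\label{eq:Lambda}
\end{equation}

Lag one can be computed directly. A fraction $\Lambda(1)/Z$ of the consecutive pairs lies within a row and has correlation $u(1)$. All other consecutive pairs are disjoint. Hence
\begin{equation}
C(1)+\kappa Z=\Lambda(1)\big(u(1)+\kappa\big).
\label{eq:lagone}
\end{equation}

\emph{Step 6: the fixed point.} Recall that $\Lambda$ and $E$ depend on $u$. Define
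\[
\Phi(u)(1)=-\kappa+\frac{\kappa-h(1)}{\Lambda(1)},\qquad
\Phi(u)(k)=-\frac{h_0(k)+E(k)}{\Lambda(k)}\quad(k\ge2).
\]
Since $0\le h(1)\le\kappa$, the bound \eqref{eq:Lambda} gives $|\Phi(u)(1)|\le\kappa$. By \eqref{eq:h0point}, \eqref{eq:E}, and \eqref{eq:Lambda},
\[
|\Phi(u)(k)|\le1.21(0.4+0.25)\kappa\le0.8\kappa\qquad(k\ge2).
\]
Using \eqref{eq:h0} in the same way,
\[
\sum_k|\Phi(u)(k)|\le\kappa+1.21\,(0.0353+\kappa/4)<0.0449 .
\]
Thus $\Phi$ maps $\mathcal K$ into itself.

For a fixed type, the word law depends continuously on finitely many coordinates of $u$, and $Q_\ell(k)$ is affine in that law. So $\lambda_\ell$, $Y_\ell(k)$, and $F_\ell(k)$ are continuous in $u$. For each $k$, only finitely many $Y_\ell(k)$ can be nonzero, and the other series converge uniformly on $\mathcal K$ by \eqref{eq:F} and \eqref{eq:lambda}. Hence $\Phi$ is continuous. By the Schauder--Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point. Let $u$ be one.

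For this $u$, equations \eqref{eq:C} and \eqref{eq:lagone} give
\[
C(k)=-h(k)\quad(k\ge2),\qquad C(1)=-h(1)+\kappa(1-Z).
\]
It remains to identify $Z$. We have $\sum_k|Q_\ell(k)|=O(\ell)$, so we may sum \eqref{eq:rule} with the weights $\lambda_\ell$. Since $2\sum_kh(k)=1$,
\[
0=Z+2\sum_{k\ge1}C(k)=(Z-1)(1-2\kappa).
\]
Thus $Z=1$, and the sampler has autocorrelation $-h(k)=\rho_H(k)$ at every lag $k\ge1$.
\end{IEEEproof}

\end{document}
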